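# EXACT CONVERGENCE RATES OF A TWO-STEP INERTIAL ALGORITHM FOR VARIATIONAL INEQUALITIES WITH POLYHEDRAL AND ROUND OUTPUT SETS IN EUCLIDEAN SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang, Feng and Wang proved strong convergence of a two-step inertial, self-adaptive algorithm for variational inequalities over split problems with multiple output sets. We determine its speed when the spaces are finite-dimensional, the mappings are metric projections, and each set is polyhedral or round (for instance, a ball). Each problem has an integer depth $m$, at most the number of round sets. Suppose that the solution $u^*$ is not a zero of the operator and that the self-adaptive steps are bounded, as they are for output balls centered at the origin. Under regularity conditions on the parameters, $\sup_{j\ge k}\|x^j-u^*\|$ then has exact order $\alpha_k^{1/(2^{m+1}-1)}$, where $\alpha_k$ is the steepest descent parameter. Thus only the exponents $1,1/3,1/7,\dots$ occur. Even without regularity, no admissible parameters give an error $O(k^{-b})$ with $b>1/(2^{m+1}-1)$. For a half-space, $N$ balls and regular parameters, the worst-case exponent is exactly $1/(2^{N+1}-1)$, with no assumption on the steps.

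**Keywords.** Convergence rate; Facial reduction; Lower bound; Multiple output sets; Two-step inertial method; Variational inequality.

## 1. Introduction

Let $\mathscr H,\mathscr H_1,\dots,\mathscr H_N$ be Euclidean spaces, let $A_i:\mathscr H\to\mathscr H_i$ be linear, and let $C\subseteq\mathscr H$ and $Q_i\subseteq\mathscr H_i$ be closed and convex. The *split feasibility problem with multiple output sets* of Reich et al. [10] asks for a point of
$$\Omega=C\cap\bigcap_{i=1}^NA_i^{-1}(Q_i).$$
If $\Omega\neq\emptyset$, a strongly monotone Lipschitz operator $F$ selects one such point $u^*$ through the *variational inequality*
$$\langle Fu^*,u-u^*\rangle\ge0,\quad\forall u\in\Omega.\tag{1.1}$$

Building on Wang [13] and Thuy and Tung [12], Kang, Feng and Wang [8] proposed a method for demicontractive mappings. For metric projections it reads, for $k\ge2$,
$$\begin{cases}
w^k=x^k+\theta_k(x^k-x^{k-1})+\delta_k(x^{k-1}-x^{k-2}),\\
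y^k=\beta_kw^k+(1-\beta_k)P_Cw^k,\\
z^k=y^k-\gamma_k\sum_{i=1}^NA_i^*r_i^k,\qquad r_i^k=(I-P_{Q_i})A_iy^k,\\
x^{k+1}=z^k-\alpha_kFz^k.
\end{cases}\tag{1.2}$$
Here, for given $\bar\theta,\bar\delta>0$,
$$\theta_k=\min\Big\{\frac{\eta_k}{\|x^k-x^{k-1}\|},\bar\theta\Big\},\quad
\delta_k=-\min\Big\{\frac{\eta_k}{\|x^{k-1}-x^{k-2}\|},\bar\delta\Big\},\quad
\gamma_k=\rho_k\frac{\sum_{i=1}^N\|r_i^k\|^2}{\|\sum_{i=1}^NA_i^*r_i^k\|^2},$$
where $\eta_k/0=\infty$, and $\gamma_k=0$ if its denominator vanishes. They proved that $x^k\to u^*$ but gave no rate. Their evidence for acceleration is an experiment with a half-space and five balls centered at the origin, in which no constraint is active at $u^*$. We ask how fast (1.2) can be on problems of this shape when the constraints do matter.

The known route to rates is through error bounds. Wang and Pang [14] proved Hölder error bounds for convex quadratic systems whose exponent halves with each degree of singularity, and Sturm [11] did the same for linear matrix inequalities. Error bounds give rates for projection methods that seek an arbitrary feasible point [3, 5], and exact rates for certain alternating projections appear in [9].

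The closest result on reaching a prescribed point is due to Barros et al. [2]. Under an error bound with exponent $\kappa$ and suitable conditions on $\alpha_k$, their Halpern-type iterations approach the feasible set at the rate $O(\alpha_k^{\kappa/(2-\kappa)})$. They approach the solution at the rate $O(\alpha_k^{\kappa/(4-2\kappa)})$. A half-space and $N$ balls give $\kappa=2^{-N}$ in the worst case, and the second exponent is then $1/(2^{N+2}-2)$.

In this paper we show that, for regular parameters, the worst-case exponent of (1.2) on this class is exactly twice as large, namely $1/(2^{N+1}-1)$. We also find the exact exponent of every individual problem with polyhedral or round sets, provided that $Fu^*\ne0$ and $\{\gamma_k\}$ is bounded. It equals $1/(2^{m+1}-1)$, where $m$ counts the facial reduction steps needed before $u^*$ has Lagrange multipliers. It does not depend on $\bar\theta$, $\bar\delta$ or the starting points. To double the exponent, we measure the distance to a shrinking convex body adapted to the constraints, in place of the distance to $u^*$. Finally, we give an example with a half-space and five discs on which the parameters of [8] produce an error of exact order $k^{-1/63}$.

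## 2. Preliminaries

We write $Q_0=C$ and $A_0=I$, and define the Lipschitz function
$$R(x)=\max_{0\le i\le N}\operatorname{dist}(A_ix,Q_i).$$
The letters $c$ and $M$ denote positive constants that may change from line to line. They may depend on the problem, the parameters and the starting points, but not on $k$. The symbol $\asymp$ denotes two-sided bounds with such constants. We use Hoffman's theorem [7]: the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining linear relations.

**Definition 2.1.** A set $Q$ is *round* if $Q=\{\phi\le0\}$ for a $C^2$ function $\phi$ with everywhere positive definite Hessian and $\inf\phi<0$.

Assume that each of $Q_0,\dots,Q_N$ is a polyhedron or is round, and let $N_0$ be the number of round sets. **In the definitions below and in the proofs we translate the problem so that $u^*=0$**, replacing $Q_i$ by $Q_i-A_iu^*$. We write $f=Fu^*$.

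Let $J$ index the constraints that are active at $0$, as follows.

- An active inequality of a polyhedron $Q_i$, composed with $A_i$, has the form $g_j(x)=\langle a_j,x\rangle\le0$. We put $B_j=0$.
- A round set $Q_i=\{\phi_i\le0\}$ with $\phi_i(0)=0$ gives $g_j=\phi_i\circ A_i$. We put $a_j=A_i^*\nabla\phi_i(0)$ and $B_j=H_i^{1/2}A_i$, where $H_i=\nabla^2\phi_i(0)$.

By Taylor's formula, Hoffman's theorem and the condition $\inf\phi_i<0$, for $x$ near $0$ we have
$$\langle a_j,x\rangle+\tfrac14\|B_jx\|^2\le g_j(x)\le\langle a_j,x\rangle+\|B_jx\|^2,\qquad R(x)\asymp\max_{j\in J}g_j(x)_+,\tag{2.1}$$
where an empty maximum is $0$.

The next construction is a form of facial reduction [4]. Put $J_{-1}=\emptyset$ and, for $s\ge0$,
$$K_s=\{v:\langle a_j,v\rangle\le0\ (j\in J),\ B_jv=0\ (j\in J_{s-1})\},\qquad J_s=\{j\in J:a_j\perp K_s\}.$$
By induction, the sets $J_s$ increase and the polyhedral cones $K_s$ decrease. Let $\bar m$ be the first $s$ with $K_{s+1}=K_s$; the cones are constant from then on. If $K_{s+1}\ne K_s$, then $J_s\setminus J_{s-1}$ contains a round constraint. Hence $\bar m\le N_0$.

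A vector $v$ in the relative interior $\operatorname{ri}K_s$ satisfies $\langle a_j,v\rangle<0$ for all $j\notin J_s$. Also, $g_j$ vanishes on $K_{\bar m}$ for $j\in J_{\bar m}$. Thus $\tau v\in\Omega$ for $v\in\operatorname{ri}K_{\bar m}$ and small $\tau>0$, and (1.1) gives $\langle f,\cdot\rangle\ge0$ on $K_{\bar m}$.

**Definition 2.2.** The *depth* of the problem is
$$m=\min\{s\ge0:\langle f,v\rangle\ge0\ \text{for all }v\in K_s\}.$$

Thus $m\le\bar m\le N_0$. By Farkas' lemma, $m=0$ exactly when $u^*$ has Lagrange multipliers. Parts (1) and (2) of the next lemma are error bounds of the type in [11, 14], and part (3) is a converse.

**Lemma 2.3.** *Let $s\ge0$.*

(1) *$\operatorname{dist}(x,K_s)\le MR(x)^{2^{-s}}$ for $x$ near $0$.*

(2) *If $s\ge\bar m$, then $\operatorname{dist}(x,\Omega)\le MR(x)^{2^{-s}}$ for $x$ near $0$.*

(3) *Let $v\in\operatorname{ri}K_{s-1}$ if $s\ge1$, and $v=0$ if $s=0$. There is a polynomial curve $q(\tau)=\tau v+O(\tau^2)$ such that, for small $\tau\ge0$,*
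$$R(q(\tau)+u)\le M\tau^{2^s}\quad\text{whenever }u\in K_s,\ \|u\|^2\le c\tau.$$

*Proof.* (1) By (2.1), $\langle a_j,x\rangle\le MR(x)$ for all $j$, so Hoffman's theorem gives the case $s=0$. If the claim holds for $s$ and $j\in J_s$, then
$$\tfrac14\|B_jx\|^2\le g_j(x)+\|a_j\|\operatorname{dist}(x,K_s)\le MR(x)^{2^{-s}}.$$
Hoffman's theorem for $K_{s+1}$ completes the induction.

(2) Let $\varepsilon=R(x)^{2^{-s}}$ and $x'=P_{K_s}x$. By (1), $\|x-x'\|\le M\varepsilon$, so $g_j(x')\le M\varepsilon$ for all $j$. Fix $v\in\operatorname{ri}K_s$. For $j\notin J_s$ we have $\langle\nabla g_j,v\rangle\le-c$ near $0$. For $j\in J_s$, the function $g_j$ vanishes on $K_s$. Hence $x'+L\varepsilon v\in\Omega$ for a large constant $L$ and all $x$ near $0$.

(3) For $s=0$, take $q=0$ and use (2.1). For $s\ge1$, choose $v^l\in\operatorname{ri}K_l$ for $0\le l<s$, with $v^{s-1}=v$. Put
$$\tau_{s-1}=\tau,\qquad\tau_{l-1}=L\tau_l^2,\qquad q(\tau)=\sum_{l=0}^{s-1}\tau_lv^l,$$
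and let $x=q(\tau)+u$. We take $\tau$ so small that $\tau_0\le\dots\le\tau_{s-1}$.

If $j\notin J_{s-1}$, then $g_j(x)\le\tau\langle a_j,v\rangle+M(\tau^2+\|u\|^2)\le0$, provided that the constant $c$ in the statement is small.

Otherwise, let $l$ be the least index with $j\in J_l$. Then $B_j$ annihilates $u$ and every $v^{l'}$ with $l'>l$. So $\|B_jx\|^2\le M\tau_l^2$, with $M$ independent of $L$. If $l\ge1$, then
$$g_j(x)\le\tau_{l-1}\langle a_j,v^{l-1}\rangle+M\tau_l^2\le0$$
for $L$ large. If $l=0$, then $g_j(x)\le M\tau_0^2=O(\tau^{2^s})$. Now apply (2.1). □

The next lemma supplies the convex body mentioned in the introduction. The idea comes from the theorem of Aharoni, Duchet and Wajnryb [1] that successive projections onto finitely many hyperplanes stay bounded. Dupuis and Ishii [6] use similar bodies for the Skorokhod problem.

**Lemma 2.4.** *For every finite set $\mathcal A\subset\mathscr H$ there is a compact convex set $Z\ni0$ such that, for every $p\in Z$ and every $n$ in the normal cone of $Z$ at $p$,*
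$$\langle a,p\rangle\langle a,n\rangle\ge|\langle a,n\rangle|,\quad\forall a\in\mathcal A.\tag{2.2}$$

*Proof.* We may assume that $\mathcal A$ contains a nonzero vector. Let $d=\dim\mathscr H$, and let $\mathcal V$ consist of $\mathscr H$ and all intersections of the subspaces $a^\perp$, $a\in\mathcal A$. Let $b_0$ be the least nonzero value of $\|P_Va\|$ for $V\in\mathcal V$ and $a\in\mathcal A$, and let $b_1=\max_{a\in\mathcal A}\|a\|$. Choose $\Delta_d,\dots,\Delta_1>0$, in this order, so that
$$b_0\sqrt{\Delta_l}\ge1+b_1\sqrt{\Delta_{l+1}+\dots+\Delta_d}.$$
Define
$$Z=\{p:\|P_Vp\|^2\le\Delta_1+\dots+\Delta_{\dim V}\ \text{for all nonzero }V\in\mathcal V\}.$$
All these inequalities are strict at $0$. So the normal cone at $p$ is generated by the vectors $P_Vp$ for which the inequality is active. Since (2.2) is preserved under nonnegative combinations of normals, it suffices to treat one such $n=P_Vp$. Let $l=\dim V$.

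If $P_Va=0$, then $\langle a,n\rangle=0$. Otherwise $V'=V\cap a^\perp\in\mathcal V$ has dimension $l-1$, and
$$\langle a,n\rangle^2=\|P_Va\|^2\big(\|P_Vp\|^2-\|P_{V'}p\|^2\big)\ge b_0^2\Delta_l.$$
Moreover, $\|p-n\|^2=\|p\|^2-\|n\|^2\le\Delta_{l+1}+\dots+\Delta_d$. Hence $\langle a,p\rangle$ has the sign of $\langle a,n\rangle$ and modulus at least $1$. □

**Lemma 2.5.** *Let $\{\alpha_k\}\subset(0,1)$ be nonincreasing, with $\alpha_k\to0$, $\sum\alpha_k=\infty$ and $\sigma=\limsup(\alpha_{k+1}^{-1}-\alpha_k^{-1})<\infty$. Let $\nu\ge1$, $t_k=\alpha_k^{1/\nu}$ and $D_k\ge0$. Then*
$$0\le t_k-t_{k+1}\le(\sigma/\nu+o(1))\alpha_kt_k,\tag{2.3}$$
*and the following hold.*

(1) *If $L>0$ and $D_{k+1}\le\max\{D_k-c\alpha_k,Lt_k\}$ for all large $k$, then $D_{k+1}\le Lt_k$ for all large $k$.*

(2) *If $\mu>\sigma/\nu$ and $D_{k+1}\le(1-\mu\alpha_k)D_k+M\alpha_kt_k$ for all large $k$, then $D_k=O(t_k)$.*

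*Proof.* Inequality (2.3) follows from $t_{k+1}/t_k=(1+\alpha_k(\alpha_{k+1}^{-1}-\alpha_k^{-1}))^{-1/\nu}$.

In (1), the divergence of $\sum\alpha_k$ forces $D_k\le Lt_{k-1}$ for infinitely many $k$. Since $t_{k-1}-t_k=o(\alpha_k)$, this inequality passes from $k$ to $k+1$ for large $k$.

In (2), (2.3) shows that $D_k\le Lt_k$ passes from $k$ to $k+1$ whenever $k\ge k_0$ and $L\ge L_0$, for suitable $k_0$ and $L_0$. Choose $L\ge L_0$ so that it holds at $k_0$. □

## 3. The Two-step Inertial Algorithm and Its Convergence Rate

We work under the following assumptions.

(A1) The spaces are finite-dimensional, and $\Omega\ne\emptyset$.

(A2) $F$ is $\eta$-strongly monotone and $\ell$-Lipschitz continuous.

(A3) Each of $C,Q_1,\dots,Q_N$ is a polyhedron or is round.

The parameters are *admissible* if they satisfy the conditions of [8], which here read as follows.

(C1) $\{\alpha_k\}\subset(0,1)$, $\alpha_k\to0$ and $\sum\alpha_k=\infty$.

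(C2) $\{\beta_k\}$ and $\{\rho_k\}$ lie in a compact subset of $(0,1)$.

(C3) $\eta_k>0$ and $\eta_k/\alpha_k\to0$.

Under these hypotheses, $x^k\to u^*$ for all starting points [8, Corollary 3.5]. Put
$$\nu_s=2^{s+1}-1,\qquad E_k=\sup_{j\ge k}\|x^j-u^*\|.$$
Some statements also require *regularity* of the parameters.

(R1) $\{\alpha_k\}$ is nonincreasing and $\sigma:=\limsup(\alpha_{k+1}^{-1}-\alpha_k^{-1})<\infty$.

(R2)$_s$ $\ \sigma<\nu_s\eta$ and $\eta_k=O(\alpha_k^{1+1/\nu_s})$.

**Theorem 3.1.** *Assume* (A1)–(A3) *and* (C1)–(C3)*, and let $\{x^k\}$ be generated by* (1.2) *from arbitrary $x^0,x^1,x^2$.*

(i) *Let $s$ be an integer. Suppose either that $s\ge\bar m$, or that $s\ge m$ and $\{\gamma_k\}$ is bounded. If* (R1) *and* (R2)$_s$ *hold, then $\|x^k-u^*\|=O(\alpha_k^{1/\nu_s})$.*

(ii) *Suppose that $Fu^*\ne0$ and $\{\gamma_k\}$ is bounded. Then $\sum_kE_k^{\nu_m}=\infty$, so $\|x^k-u^*\|$ is not $O(k^{-b})$ for any $b>1/\nu_m$. If* (R1) *also holds, then $E_k\ge c\,\alpha_k^{1/\nu_m}$.*

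*In particular, if $Fu^*\ne0$, $\{\gamma_k\}$ is bounded, and* (R1) *and* (R2)$_m$ *hold, then*
$$\sup_{j\ge k}\|x^j-u^*\|\asymp\alpha_k^{1/(2^{m+1}-1)}.$$

**Remark 3.2.** (a) The sequence $\{\gamma_k\}$ is bounded whenever some $\hat x\in\mathscr H$, not necessarily in $C$, satisfies $A_i\hat x\in\operatorname{int}Q_i$ for $1\le i\le N$. Indeed, if each $Q_i$ contains the ball of radius $\varepsilon$ about $A_i\hat x$, then
$$\Big\langle\sum_{i=1}^NA_i^*r_i^k,\,y^k-\hat x\Big\rangle\ge\varepsilon\sum_{i=1}^N\|r_i^k\|,$$
so $\gamma_k\le\|y^k-\hat x\|^2/\varepsilon^2$. For balls centered at the origin, take $\hat x=0$.

(b) The experiment in [8] uses $\alpha_k=0.3/(k+1)$, $\eta_k=100/(k+1)^{1.5}$ and $\eta=2$. Then $\sigma=10/3$, and (R1) and (R2)$_s$ hold for every $s\ge1$.

The proof compares the iterates with points that need not be feasible, using the following estimate.

**Lemma 3.3.** *For every $p\in\mathscr H$ and $k\ge2$,*
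$$\|z^k-p\|^2\le\|w^k-p\|^2-cR(w^k)^2+(1+N\gamma_k)R(p)^2.\tag{3.1}$$
*Both $\|y^k-w^k\|$ and $\|z^k-w^k\|$ are at most $2\operatorname{dist}(w^k,\Omega)$. If $\{\gamma_k\}$ is bounded, both are also at most $MR(w^k)$.*

*Proof.* If $Q$ is closed and convex and $r=y-P_Qy$, then for every $y'$,
$$2\langle r,y-y'\rangle\ge2\|r\|^2-2\|r\|\operatorname{dist}(y',Q)\ge\|r\|^2-\operatorname{dist}(y',Q)^2.\tag{3.2}$$
Put $r_0^k=w^k-P_Cw^k$ and $S_k=\sum_{i=1}^N\|r_i^k\|^2$. Expanding squares and using (3.2), we get
$$\begin{aligned}
\|y^k-p\|^2&\le\|w^k-p\|^2-\beta_k(1-\beta_k)\|r_0^k\|^2+R(p)^2,\\
\|z^k-p\|^2&\le\|y^k-p\|^2-(1-\rho_k)\gamma_kS_k+N\gamma_kR(p)^2.
\end{aligned}$$
If $S_k>0$, then (3.2) with $y'=A_iu^*$ shows that $\sum_{i=1}^NA_i^*r_i^k\ne0$. In that case $\gamma_k\ge\rho_k/\sum_{i=1}^N\|A_i\|^2$. Since $\|y^k-w^k\|\le\|r_0^k\|$, we also have $\|r_0^k\|^2+S_k\asymp R(w^k)^2$. This gives (3.1) and the last assertion. For $p=P_\Omega w^k$ we have $\|z^k-p\|\le\|y^k-p\|\le\|w^k-p\|$, which gives the remaining one. □

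*Proof of Theorem 3.1.* The definitions of $\theta_k$ and $\delta_k$ give
$$\|w^k-x^k\|\le2\eta_k.\tag{3.3}$$
By Lemma 3.3, $w^k$, $y^k$ and $z^k$ therefore tend to $u^*=0$ along with $x^k$. All estimates below are for large $k$.

Steps 1–4 prove (i). In them we write $\nu=\nu_s$ and $t_k=\alpha_k^{1/\nu}$, so that $\alpha_k\le t_k$ and $t_k^{\nu+1}=\alpha_kt_k$. By (R1) and (3.3), $\|w^{k+1}-z^k\|\le M\alpha_k$. *Case 1* refers to the hypothesis $s\ge\bar m$. *Case 2* refers to the hypothesis that $s\ge m$ and $\{\gamma_k\}$ is bounded.

**Step 1.** *In Case 1, $\operatorname{dist}(w^k,\Omega)=O(t_k)$. This step does not use* (R2)$_s$.

Let $D_k=\operatorname{dist}(w^k,\Omega)$. Lemma 2.3(2) gives $R(w^k)^2\ge cD_k^{\nu+1}$. By (3.1) with $p=P_\Omega w^k$,
$$D_{k+1}\le D_k-cD_k^\nu+M\alpha_k\le\max\{D_k-\alpha_k,Lt_k\}$$
for a suitable $L$. Lemma 2.5(1) proves the claim.

**Step 2.** *In both cases, $\|w^k\|^2=O(t_k)$.*

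Since $s\ge m$, we have $\langle Fz^k,z^k\rangle\ge\eta\|z^k\|^2-\|f\|\operatorname{dist}(z^k,K_s)$. Expand $\|z^k-\alpha_kFz^k\|^2$, and use (3.1) with $p=0$, (3.3) and (R2)$_s$. This yields
$$\|w^{k+1}\|^2\le(1-2\eta\alpha_k)\|w^k\|^2+\big[M\alpha_k\operatorname{dist}(z^k,K_s)-cR(w^k)^2\big]+M\alpha_kt_k.$$
We claim that the bracket is at most a constant times $\alpha_kt_k$.

In Case 1, Lemma 2.3(1) shows that the points of $\Omega$ near $0$ lie in $K_s$. So $\operatorname{dist}(z^k,K_s)=O(t_k)$ by Step 1 and Lemma 3.3.

In Case 2, put $\xi=R(w^k)^{2^{-s}}$. By Lemmas 2.3(1) and 3.3, the bracket is at most $M\alpha_k\xi-c\xi^{\nu+1}$. This is positive only if $\xi\le(M/c)^{1/\nu}t_k$.

The claim follows in both cases, and Lemma 2.5(2) applies with $\mu=2\eta$.

**Step 3.** *In both cases,*
$$\|x^{k+1}\|^2+\operatorname{dist}(x^{k+1},K_s)+R(w^k)+\|w^k-x^{k+1}\|+\|y^k-x^{k+1}\|=O(t_k).\tag{3.4}$$

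In Case 1, this follows from Steps 1 and 2 and Lemma 3.3.

In Case 2, take a curve $q$ from Lemma 2.3(3), and put
$$q_k=q(Lt_k),\qquad D_k=\operatorname{dist}(w^k,q_k+K_s).$$
Let $p=q_k+u$ be the point of $q_k+K_s$ nearest to $w^k$. Since $K_s$ is a cone, $\|u\|\le\|w^k-q_k\|$. By Step 2, we can fix $L$ so large that Lemma 2.3(3) applies to $u$, with $\tau=Lt_k$, for all large $k$. Hence $R(p)^2\le M\alpha_kt_k$. By (3.1) and Lemma 2.3(1),
$$\|z^k-p\|^2\le D_k^2-cR(w^k)^2+M\alpha_kt_k,\qquad D_k\le MR(w^k)^{2^{-s}}+Mt_k.$$
By (2.3), we also have $D_{k+1}\le\|z^k-p\|+M\alpha_k$.

Let $L'$ be a large constant. If $D_k\ge L't_k$, these inequalities give
$$D_{k+1}\le D_k-cD_k^\nu+M\alpha_k\le D_k-\alpha_k.$$
If $D_k<L't_k$, they give $D_{k+1}=O(t_k)$. So $D_k=O(t_k)$ by Lemma 2.5(1). It follows that $\operatorname{dist}(w^k,K_s)=O(t_k)$ and $R(w^k)\le R(p)+MD_k=O(t_k)$. Lemma 3.3 and Step 2 now give (3.4).

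**Step 4.** *We prove that $\|x^k\|=O(t_k)$.*

Let $\mathcal A$ consist of the vectors $a_j$ and the rows of the matrices $B_j$, taken in orthonormal bases. Let $Z$ be given by Lemma 2.4. For a new large constant $L$, put
$$\tau_k=Lt_k,\qquad x=x^{k+1},\qquad p=P_{\tau_kZ}x,\qquad n=x-p.$$
Scaling (2.2) gives
$$\langle a,x\rangle\langle a,n\rangle\ge\tau_k|\langle a,n\rangle|+\langle a,n\rangle^2,\quad\forall a\in\mathcal A.\tag{3.5}$$
Thus $\langle a,x\rangle<\tau_k$ implies $\langle a,n\rangle\le0$, and $|\langle a,x\rangle|<\tau_k$ implies $\langle a,n\rangle=0$. We claim that, for $L$ large,
$$\langle f,n\rangle\ge0\quad\text{and}\quad\langle w^k-z^k,n\rangle\ge0.\tag{3.6}$$

Since $\operatorname{dist}(x,K_s)=O(t_k)$, we have $\langle a_j,x\rangle<\tau_k$ for $j\in J$, and $\|B_jx\|<\tau_k$ for $j\in J_{s-1}$. Hence $n\in K_s$, which proves the first inequality.

For the second, let $\pi_0=P_Cw^k$ and $\pi_i=P_{Q_i}A_iy^k$ for $i\geq1$. By (3.4), $\|\pi_i-A_ix\|=O(t_k)$. The vector $w^k-z^k$ is a nonnegative combination of vectors $A_i^*\nabla\phi(\pi_i)$, where $\phi\le0$ is a defining inequality of $Q_i$ that is active at $\pi_i$. It suffices to show that each of these has nonnegative inner product with $n$.

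Because $\pi_i\to0$, such an inequality is active at $0$ and has an index $j\in J$. From $\phi(\pi_i)=0$ we get $|g_j(x)|=O(t_k)$. Then (2.1) and the bound $\|x\|^2=O(t_k)$ give $|\langle a_j,x\rangle|<\tau_k$. Therefore $\langle a_j,n\rangle=0$, which settles the polyhedral constraints.

For a round constraint, $A_i^*\nabla\phi(\pi_i)=a_j+B_j^*\zeta$, where
$$\zeta=H_i^{-1/2}\big(\nabla\phi(\pi_i)-\nabla\phi(0)\big)=B_jx+O(t_k)+o(\|B_jx\|).$$
The $O(t_k)$ term does not depend on $L$, and $\|B_jx\|\le M\tau_k+\|B_jn\|$. So $\|\zeta-B_jx\|\le\tau_k+\|B_jn\|$ when $L$ and $k$ are large. On the other hand, summing (3.5) over the rows of $B_j$ gives
$$\langle B_jx,B_jn\rangle\ge(\tau_k+\|B_jn\|)\|B_jn\|.$$
Hence $\langle\zeta,B_jn\rangle\ge0$, and (3.6) is proved.

Now fix $L$ and put $U_k=\operatorname{dist}(x^k,\tau_kZ)$. Since $n$ is normal to $\tau_kZ$ at $p$, we have $\langle x^k-p,n\rangle\le U_k\|n\|$. By (A2) and (3.6),
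$$\langle Fz^k,n\rangle\ge\langle Fx-Fp,n\rangle+\langle f,n\rangle-\ell(\|p\|+\|z^k-x\|)\|n\|\ge\eta\|n\|^2-Mt_k\|n\|.$$
Take the inner product of the identity
$$n=(x^k-p)+(w^k-x^k)-(w^k-z^k)-\alpha_kFz^k$$
with $n$. By (3.3), (3.6) and (R2)$_s$, we obtain $(1+\eta\alpha_k)\|n\|\le U_k+M\alpha_kt_k$. Moreover, $U_{k+1}\le\|n\|+M(\tau_k-\tau_{k+1})$. For a fixed $\mu\in(\sigma/\nu,\eta)$, (2.3) therefore gives
$$U_{k+1}\le(1-\mu\alpha_k)U_k+M\alpha_kt_k.$$
Lemma 2.5(2) yields $U_k=O(t_k)$. Since $Z$ is bounded, (i) follows.

**Step 5.** *We prove* (ii).

Let $\nu=\nu_m$. We first show that, for all large $k$ and all $k'>k$,
$$\sum_{j=k}^{k'-1}\alpha_j\le M\big(E_k+(k'-k)E_k^\nu\big).\tag{3.7}$$
We have $\alpha_j\|Fz^j\|\le\|z^j\|+\|x^{j+1}\|\le2E_j+2\eta_j$. Since $Fz^j\to f\ne0$, condition (C3) gives $\alpha_j\le ME_j$. In particular $E_k>0$, and (3.7) holds if $m=0$.

Let $m\ge1$. By the minimality of $m$, there is $v\in\operatorname{ri}K_{m-1}$ with $\langle f,v\rangle=-1$. Take $q$ from Lemma 2.3(3) with $s=m$, and put $p=q(LE_k)$ with $L=\|f\|+2$. Then $\|p\|\le ME_k$ and $R(p)^2\le ME_k^{\nu+1}$. As $k\to\infty$, uniformly in $j\ge k$,
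$$\langle Fz^j,x^{j+1}-p\rangle\ge(L-\|f\|-o(1))E_k\ge E_k.$$
Together with (3.1), (3.3) and (C3), this gives
$$\begin{aligned}
\|x^{j+1}-p\|^2&\le\|z^j-p\|^2-2\alpha_j\langle Fz^j,x^{j+1}-p\rangle\\
&\le\|x^j-p\|^2+M\eta_jE_k+ME_k^{\nu+1}-2\alpha_jE_k\\
&\le\|x^j-p\|^2+ME_k^{\nu+1}-\alpha_jE_k.
\end{aligned}$$
Summing over $k\le j<k'$ and dividing by $E_k$ proves (3.7).

Suppose that $\sum E_k^\nu<\infty$. Since $\{E_k\}$ is nonincreasing, Cauchy's condensation test gives $\sum_l2^lE_{2^l}^\nu<\infty$, and hence also $\sum_lE_{2^l}<\infty$. Summing (3.7) with $k=2^l$ and $k'=2^{l+1}$ then contradicts (C1).

Finally, assume (R1) and take $k'=k+\lceil1/\alpha_k\rceil$. For $k\le j<k'$ we have $\alpha_j\ge\alpha_k/(\sigma+2)$. So (3.7) gives
$$\frac1{\sigma+2}\le M\Big(E_k+\frac{2E_k^\nu}{\alpha_k}\Big).$$
As $E_k\to0$, we conclude that $E_k^\nu\ge c\alpha_k$. □

**Remark 3.4.** (a) Step 2 alone gives the exponent $1/(2\nu_s)$, which corresponds to the bound in [2]. Step 4 doubles it, and Step 5 shows that the result cannot be improved when $s=m$, $Fu^*\neq0$ and the steps are bounded.

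(b) The inertial terms enter these estimates only through (3.3). Under the hypotheses of the last assertion of Theorem 3.1, the order of convergence is therefore the same with two inertial terms, one, or none.

(c) Boundedness of $\{\gamma_k\}$ cannot be dropped from (ii). Take $\mathscr H=C=\mathbb R$, $N=1$, $A_1x=(x,0)$ and $Fx=x-1$, and let $Q_1$ be the unit disc centered at $(0,1)$. Then $u^*=0$ and $m=1$. A direct computation gives
$$z^k=\Big(1-\rho_k\frac{\sqrt{1+|y^k|^2}}{1+\sqrt{1+|y^k|^2}}\Big)y^k.$$
Hence $|x^{k+1}|\le(1-c)|x^k|+M\alpha_k$. Under (R1), Lemma 2.5(1) gives $|x^k|=O(\alpha_k)$.

For problems of the shape tested in [8], we obtain the following corollary.

**Corollary 3.5.** *Assume* (A1), (A2) *and* (C1)–(C3)*. Let $C$ be a half-space, let $Q_1,\dots,Q_N$ be balls of positive radius, and let $d=\dim\mathscr H\ge2$.*

(1) *Under* (R1) *and* (R2)$_N$*, we have $\|x^k-u^*\|=O(\alpha_k^{1/(2^{N+1}-1)})$. This order is attained for $d=N+1$.*

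(2) *If the balls are centered at the origin and $Fu^*\ne0$, then $E_k\asymp\alpha_k^{1/(2^{m+1}-1)}$ under* (R1) *and* (R2)$_m$*. The depths that occur among such problems are exactly $0,1,\dots,\min\{N,d-1\}$.*

*Proof.* The rates follow from Theorem 3.1, the bound $\bar m\le N$ and Remark 3.2(a). Example 4.1 below shows that the order in (1) is attained.

In (2), each round constraint $g_j$ is convex and negative somewhere, so $a_j\ne0$. If $\bar m\ge1$, then $J_0$ contains such a constraint, so $\dim K_0\le d-1$. Each $K_{s+1}$ is the intersection of $K_s$ with a subspace, so every strict inclusion lowers the dimension. Hence $m\le\bar m\le\min\{N,d-1\}$.

To realize all these depths, use Example 4.1 with $\min\{N,d-1\}$ discs. Add outputs with $A_i=0$, or unconstrained coordinates on which $F$ is the identity. Neither addition changes the depth. □

## 4. An Extremal Example

The following example realizes every depth. At the largest depth, the lower bound holds for every late iterate, and not only for the supremum $E_k$.

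**Example 4.1.** *Let $\mathscr H=\mathbb R^{N+1}$, with standard basis $e_0,\dots,e_N$. For $i=1,\dots,N$, let $Q_i$ be the closed unit disc of $\mathbb R^2$ centered at the origin, and put*
$$C=\{x:x_0\ge1\},\qquad A_ix=(x_{i-1},\,x_i-x_{i-1}).$$
*For $0\le m\le N$, the operator $Fx=x-\sum_{i>m}e_i$ gives a problem of depth $m$ with $Fu^*\ne0$. For $m=N$, that is, for $F=I$, all starting points and all admissible parameters satisfying* (R1) *give*
$$\|x^k-u^*\|\asymp\alpha_k^{1/(2^{N+1}-1)}\quad\text{for all large }k.\tag{4.1}$$

**Solution.** If $x_{i-1}\ge1$ and $\|A_ix\|\le1$, then $x_{i-1}=x_i=1$. So $\Omega$ is the single point $u^*=(1,\dots,1)$. We have $a_0=-e_0$ for the half-space, and $a_i=e_{i-1}$ and $B_i=A_i$ for the discs. By induction, for $0\le s\le N$,
$$K_s=\{v:v_0=\dots=v_s=0,\ v_i\le0\text{ for }s<i<N\}.$$
The vector $f=e_0+\dots+e_m$ is orthogonal to $K_m$. If $m\ge1$, it has negative inner product with $-e_m\in K_{m-1}$. So the depth is $m$.

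Now let $F=I$, translate $u^*$ to $0$, and write $\nu=\nu_N\geq3$, $t_k=\alpha_k^{1/\nu}$ and $v=-e_N$. The steps are bounded by Remark 3.2(a). Step 1 of the proof of Theorem 3.1 gives $\|w^k\|\le Lt_k$ for some $L$, which proves the upper bound in (4.1).

Since $K_{N-1}=\mathbb Rv$, Lemma 2.3(3) applies to both $v$ and $-v$. We obtain a Lipschitz curve, defined for small $|\tau|$, such that
$$q(\tau)=\tau v+O(\tau^2),\qquad R(q(\tau))^2\le M|\tau|^{\nu+1}.$$

*The iterates follow the line $\mathbb Rv$.* Let $D_k$ be the distance from $w^k$ to $\{q(\tau):|\tau|\le Lt_k\}$, so that $D_k\le Lt_k$. By Lemma 2.3(1), (3.1) and (2.3),
$$D_k\le MR(w^k)^{2^{1-N}}+Mt_k^2,\qquad D_{k+1}\le\big(D_k^2-cR(w^k)^2+M\alpha_kt_k\big)^{1/2}+M\alpha_k.$$
Fix $\varepsilon>0$. If $D_k\ge\varepsilon t_k$, then $R(w^k)^2\ge c_\varepsilon t_k^{2^N}$, whereas $\alpha_kt_k=t_k^{2^{N+1}}$. Hence $D_{k+1}\le D_k-\alpha_k$ for large $k$. If $D_k<\varepsilon t_k$, then $D_{k+1}\le2\varepsilon t_k$ for large $k$.

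As $\varepsilon$ is arbitrary, Lemma 2.5(1) gives $D_k=o(t_k)$, and therefore $R(w^k)=o(t_k)$. With $h_k=\langle w^k,v\rangle$, Lemma 3.3 now shows that
$$w^k,\ z^k\text{ and }w^{k+1}\text{ all equal }h_kv+o(t_k).\tag{4.2}$$

*The iterates stay away from $0$.* For a small fixed $\lambda>0$, put $p_k=q(\lambda t_k)$ and
$$G_k=\begin{cases}\|w^k-p_k\|,&\text{if }h_k\le\lambda t_k/2,\\0,&\text{otherwise.}\end{cases}$$

Suppose that $h_k\le\lambda t_k/2$. Then $G_k\ge\lambda t_k/3$, so (3.1) gives $\|z^k-p_k\|\le G_k+M\lambda^\nu\alpha_k$, with $M$ independent of $\lambda$. By (4.2), the vector $z^k-p_k$ has length at least $\lambda t_k/3$ and direction $-v+o(1)$. Moreover,
$$w^{k+1}-p_{k+1}=z^k-p_k-\alpha_kf+o(\alpha_k).$$
Since $\langle f,v\rangle=-1$ and $\alpha_k=o(t_k)$, we obtain
$$G_{k+1}\le G_k+(M\lambda^\nu-1+o(1))\alpha_k\le G_k-\alpha_k/2,$$
provided that $\lambda$ was chosen small enough.

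If instead $h_k>\lambda t_k/2$, then either $G_{k+1}=0$, or (4.2) gives $w^{k+1}=\frac12\lambda t_kv+o(t_k)$. In either event, $G_{k+1}\le\frac23\lambda t_k$.

By Lemma 2.5(1), $G_k\le\frac23\lambda t_{k-1}$ for all large $k$. In both cases of the definition of $G_k$, it follows that $\|w^k\|\ge\lambda t_k/4$. With (3.3), this proves (4.1). □

For $N=5$ and the parameter sequences used in [8], the error in this problem in $\mathbb R^6$ has exact order $k^{-1/63}$ from every starting point. By Theorem 3.1(ii), no other admissible choice of $\alpha_k,\beta_k,\rho_k,\eta_k,\bar\theta,\bar\delta$ improves the exponent $1/63$.
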